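# Optimal Label Complexity for Backward-Stable Robust Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for active Huber regression bound the loss relative to its optimum, so a single gross outlier can make them vacuous. We determine the label complexity of a guarantee that does not depend on the size of the responses. Call a fit $\varepsilon$-*stable* if it exactly minimizes the full-data objective after the slope of each individual loss is changed by at most $\varepsilon$. For a design with $n$ rows and rank $r$, we show that

$$\Theta\big(\min\{n,\ r\varepsilon^{-2}\log(2r/\delta)\}\big)$$

labels are necessary and sufficient to find such a fit with probability $1-\delta$, for all $\varepsilon\le 1/10$ and $\delta\le 1/100$. The algorithm is nonadaptive, and the lower bound holds for the Huber loss against adaptive algorithms.

The upper bound covers every convex Lipschitz loss and, more generally, every sum of hidden convex functions that is bounded below and whose terms are Lipschitz in known seminorms. It needs no smoothness, bounded domain, or noise model. A stable Huber fit retains the breakdown threshold of the full-data estimator up to $\varepsilon$. A stable quantile fit has coverage error at most $\varepsilon$ on every group represented in the design, however small.

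Preserving the estimating equations uniformly requires $\Omega(r^2)$ rows, so the proof does not construct a sparsifier. It samples by mixed volumes and shows that a suitably shaped random linear term prevents the leverage of the fitted model from concentrating on any part of the sample.

## 1 Introduction

Huber's estimator is used because a response can be arbitrarily wrong and still exert only a bounded pull on the fit [13]. In active regression the design $A\in\mathbb R^{n\times d}$ is known, each response $b_i$ costs one query, and we want a good fit from few queries. For the Huber loss, a good fit should have the same resistance to outliers as the estimator it replaces.

The literature asks for a fit whose loss is within a factor $1+\varepsilon$ of the optimum. For this criterion the label complexity is nearly linear in $r=\operatorname{rank}(A)$ for least squares [7] and least absolute deviations [6, 18]. Musco, Musco, Woodruff, and Yasuda [17] obtained rank exponent $4-2\sqrt2$ for the Huber loss. The manuscript [16], which is our starting point, reduced the bound to $\widetilde O(r/\varepsilon^2)$.

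Relative error does not express resistance to outliers. Take $a_i=1$ and $b=(M,0,\dots,0)$ with $M$ large. The Huber estimate is $1/(n-1)$, but points at distance of order $\varepsilon M/n$ from it are $(1+\varepsilon)$-approximations. The centering argument of [16] cancels the outlier from the sampled increments, yet its error bound remains proportional to the total loss. Relative error also fails to ensure the defining property of a regression quantile, that the right fraction of responses lies below the fit.

Both properties come from the estimating equations, so we ask that these be nearly satisfied. Writing $H$ for the Huber loss, we want $\widehat x$ with

$$\sum_{i=1}^n\big(H'(a_i^{\mathsf T}\widehat x-b_i)-\eta_i\big)a_i=0\qquad\text{for some }\eta\in[-\varepsilon,\varepsilon]^n. \tag{1.1}$$

This is a backward-error guarantee. It says that $\widehat x$ is the exact estimator on all $n$ rows, including the unread ones, after each response and each clipping threshold is moved by at most $\varepsilon$.

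Uniform approximation cannot give (1.1) with nearly linear rank dependence. A weighted subset of rows that preserves the estimating equations at every $x$ may need $\Omega(r^2)$ rows, even when all labels are known (Proposition 5.1). For general convex losses, sampled subgradients can fail to converge uniformly already in the plane [23].

**Our results.** We achieve (1.1), with probability $1-\delta$, from

$$O\big(r\varepsilon^{-2}\log(2r/\delta)\big) \tag{1.2}$$

nonadaptive queries. Capped at $n$, this is optimal up to an absolute constant in all four parameters, even among adaptive algorithms. The same upper bound holds for quantile, logistic, and hinge losses, and for vector-valued responses measured in arbitrary norms. The algorithm can also start from any given point without increasing its loss. It therefore adds stability to any relative-error algorithm at the extra cost (1.2).

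The algorithm samples losses, adds a known penalty and a random linear term, and minimizes once. Random linear terms come from private optimization [5], and Areces, Duchi, and Sommers [2] recently used them to find stationary points of stochastic convex problems in the Euclidean norm. A Euclidean bound loses at least a factor $r$ when converted to (1.1); see Section 5. Our contribution is to match the scores and the noise to the geometry of the design, and to control the leverage of the sampled losses in every direction at once.

**Organization.** Section 2 gives the model, the theorems, and their statistical consequences. Sections 3 and 4 prove the upper and lower bounds. Section 5 discusses earlier work and scope. Two short arguments are deferred to the appendices.

## 2 Problem, model, and main results

The algorithm knows seminorms $N_1,\dots,N_n$ on $\mathbb R^d$. Put $N:=\sum_iN_i$ and $r:=d-\dim\ker N$, and assume $r\ge1$. The hidden input consists of convex functions $f_i:\mathbb R^d\to\mathbb R$ such that

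$$|f_i(x)-f_i(y)|\le N_i(x-y)\quad\text{for all }x,y, \tag{2.1}$$

and such that $F:=\sum_if_i$ is bounded below. Querying $i$ reveals $f_i$. The query count $Q$ is the number of distinct indices queried, and is infinite on a run that does not halt. Computation is exact and free. Constants $c,C$ are absolute.

In scalar regression, $N_i(h)=|a_i^{\mathsf T}h|$, so $N(h)=\|Ah\|_1$ and $r=\operatorname{rank}(A)$. A query reveals the label $b_i$. Huber regression is the case $f_i(x)=H(a_i^{\mathsf T}x-b_i)$, where $H(t)=t^2/2$ for $|t|\le1$ and $H(t)=|t|-1/2$ otherwise. For a vector prediction $A_ix$ and a loss that is 1-Lipschitz in some norm, take $N_i(h)=\|A_ih\|$.

Define the symmetric compact convex sets

$$Z_i:=\{g:\langle g,h\rangle\le N_i(h)\text{ for all }h\},\qquad Z:=Z_1+\dots+Z_n.$$

Their support functions are $N_i$ and $N$. Every subgradient of $f_i$ lies in $Z_i$. In scalar regression, $Z_i$ is the segment $[-a_i,a_i]$.

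**Definition 2.1 (Stability).** A point $x$ is *$\varepsilon$-stable* if there are $g_i\in\varepsilon Z_i$ such that $x$ minimizes $\sum_i(f_i-\langle g_i,\cdot\rangle)$.

Equivalently, $\partial F(x)$ meets $\varepsilon Z$, which for the Huber loss is (1.1). By the subdifferential sum rule, this is also equivalent to

$$F(x)\le F(y)+\varepsilon N(x-y)\qquad\text{for every }y. \tag{2.2}$$

**Theorem 2.2 (Nonadaptive upper bound).** *Let $0<\varepsilon\le1$ and $0<\delta\le1/2$. There is a randomized algorithm that makes at most*

$$\min\{n,\ Cr\varepsilon^{-2}\log(2r/\delta)\}$$

*queries, chosen using only the seminorms, $\varepsilon$, $\delta$, and its own randomness. For every fixed input $(f_i)$ and every fixed starting point $x_0$, with probability at least $1-\delta$ it returns an $\varepsilon$-stable point $\widehat x$ with $F(\widehat x)\le F(x_0)$.*

**Theorem 2.3 (Matching adaptive lower bound).** *Let $1\le r\le\min\{n,d\}$, $0<\varepsilon\le1/10$, and $0<\delta\le1/100$. There is a rank-$r$ matrix $A\in\mathbb R^{n\times d}$ with the following property. If an adaptive randomized algorithm returns an $\varepsilon$-stable Huber fit with probability at least $1-\delta$ for every $b$, then*

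$$\sup_b\mathbb E\,Q\ \ge\ c\min\{n,\ r\varepsilon^{-2}\log(2r/\delta)\}.$$

Together, these theorems determine the minimax label complexity in the range of Theorem 2.3, both for Huber regression and for the general model. The next two corollaries show what stability provides.

**Corollary 2.4 (Huber regression).** *Let $F$ be the Huber objective and $F_*$ its minimum.*

*(a) Let $\widehat x$ be $\varepsilon$-stable. Let $O\subseteq[n]$ satisfy $\sum_{i\in O}|a_i^{\mathsf T}h|\le\vartheta\|Ah\|_1$ for all $h$, where $2\vartheta+\varepsilon<1$. For any $y$, put $D:=\sum_{i\notin O}(2|a_i^{\mathsf T}y-b_i|+1/2)$. Whatever the responses in $O$ are,*

$$\|A(\widehat x-y)\|_1\le\frac{D}{1-2\vartheta-\varepsilon},\qquad F(\widehat x)-F_*\le\frac{2\varepsilon D}{1-2\vartheta-\varepsilon}.$$

*(b) For $\varepsilon<1/2$, a nonadaptive algorithm with $O(r\log^6(2n)+r\varepsilon^{-2}\log^4(2n))$ queries returns, with probability at least $0.98$, an $\varepsilon$-stable point that also satisfies $F(\widehat x)^{1/2}\le(1+\varepsilon)F_*^{1/2}$.*

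*Proof.* For (a), put $h=\widehat x-y$. Use $H(t+u)-H(t)\ge|u|-2|t|-1/2$ outside $O$, and $H(t+u)-H(t)\ge-|u|$ on $O$. With (2.2), this gives

$$\varepsilon\|Ah\|_1\ge F(\widehat x)-F(y)\ge(1-2\vartheta)\|Ah\|_1-D.$$

This is the first bound. It also holds for an exact minimizer $x_*$, so (2.2) at $x_*$ and the triangle inequality give the second.

For (b), Theorem 2.1 of [16] achieves the stated relative error with probability $0.99$, using the stated number of nonadaptive queries. Use its output as $x_0$ in an independent run of Theorem 2.2 with $\delta=0.01$. The second query set does not depend on $x_0$. □

The value $\vartheta=1/2$ is the classical breakdown threshold of the full-data estimator under corrupted responses; see [12]. Part (a) loses only $\varepsilon/2$ from it.

**Corollary 2.5 (Coverage on every group).** *Let $0<\tau<1$, and let $\widehat x$ be $\varepsilon$-stable for the quantile losses $f_i(x)=\max\{\tau(b_i-a_i^{\mathsf T}x),(1-\tau)(a_i^{\mathsf T}x-b_i)\}$. Then every probability vector $w$ in the column space of $A$ satisfies*

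$$\sum_{i:\,b_i<a_i^{\mathsf T}\widehat x}w_i\le\tau+\varepsilon,\qquad\sum_{i:\,b_i\le a_i^{\mathsf T}\widehat x}w_i\ge\tau-\varepsilon.$$

*Proof.* Write $w=Ah$, so that $N(h)=1$. By (2.2), the directional derivatives of $F$ at $\widehat x$ along $-h$ and $h$ are at least $-\varepsilon$. These are the two inequalities. □

In particular, coverage holds simultaneously on all groups whose indicators lie in the column space, regardless of their sizes or overlaps. For losses $f_i(x)=\|A_ix-b_i\|$, stability also implies relative error directly: since $N(x-y)\le F(x)+F(y)$, inequality (2.2) gives approximation ratio $(1+\varepsilon)/(1-\varepsilon)$ for $\varepsilon<1$.

**Proof mechanism.** The random linear term gives the sampled minimizer an explicit density. Adding one loss changes this density through a shift of the noise and through a Hessian determinant. We show that both effects have relative size $O(\varepsilon)$, when averaged in the direction that witnesses a failure of stability.

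## 3 The nonadaptive upper bound

We first construct the scores and the noise, then bound the leverage of the sampled losses, and then compare samples that differ in one element. These steps treat smooth losses, and none of the bounds depends on the amount of smoothness. A limiting argument finishes the proof.

Each $f_i$ is constant along $\ker N$. We pass to the quotient and discard indices with $N_i=0$. Thus $N$ is a norm on $\mathbb R^r$ and $Z$ has positive volume.

### 3.1 Mixed-volume scores and design-shaped noise

For $w\ge0$, let $P(w):=\operatorname{vol}(\sum_iw_iZ_i)$. By Minkowski's theorem, $P$ is a homogeneous polynomial of degree $r$ with nonnegative coefficients. By the Brunn–Minkowski inequality, $\log P$ is concave [21, Chapters 5 and 7]. Let $\mu$ be the probability measure with density proportional to $e^{-N(y)}$, and define

$$\alpha_i:=\frac{\partial_iP(\mathbf 1)}{P(\mathbf 1)},\qquad\lambda_i:=\alpha_i+\int N_i\,d\mu. \tag{3.1}$$

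The second summand is the score used by Jambulapati, Lee, Liu, and Sidford [14].

**Lemma 3.1 (Label-oblivious scores).** *For all $t,t_1,\dots,t_n\ge0$:*

- *(a) $\sum_i\lambda_i=2r$.*
- *(b) $\operatorname{vol}(Z+\sum_it_iZ_i)\le\exp(\sum_it_i\lambda_i)\operatorname{vol}(Z)$.*
- *(c) $\operatorname{vol}\{u:u+tZ_i\subseteq Z\}\ge(1-t\lambda_i)\operatorname{vol}(Z)$.*
- *(d) $N_i\le\lambda_iN$.*
- *(e) $\mu\{N_i>t\lambda_i\}\le2e^{-ct}$.*

*Proof.* Euler's identity gives $\sum_i\alpha_i=r$. Under $\mu$, the variable $N(y)$ has a Gamma distribution with mean $r$. This proves (a). Part (b) follows from the tangent-plane bound for $\log P$ at $\mathbf 1$. Part (c) is a standard estimate for inner parallel bodies, proved in Appendix A.

If $t<1/\lambda_i$, then (c) provides $u$ with $\langle u,h\rangle+tN_i(h)\le N(h)$ for all $h$. Averaging over $\pm h$ and letting $t\uparrow1/\lambda_i$ proves (d). Part (e) is Borell's lemma [4]: under a log-concave probability measure, a seminorm exceeds $t$ times its mean with probability at most $2e^{-ct}$. □

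For a sufficiently large absolute constant $C_0$, set

$$L:=\Big\lceil\log_2\frac{8r}{\delta}\Big\rceil,\quad K:=\frac{C_0L}{\varepsilon^2},\quad p_i:=K\lambda_i,\quad s:=\frac{\varepsilon}{8L},\quad\kappa:=\frac1{sK}=\frac{8\varepsilon}{C_0}. \tag{3.2}$$

Then $L\ge4$ and $2r2^{-L}\le\delta/4$. Let $U_1,\dots,U_L$ be independent and uniform on $Z$, and put

$$\xi:=s(U_1+\dots+U_L)\in\tfrac\varepsilon8Z. \tag{3.3}$$

The density $\rho$ of $\xi$ is continuous, and it is log-concave because convolution preserves log-concavity. Where $\rho(\zeta)>0$, define

$$\omega_i(\zeta):=1-\min_{g\in Z_i/p_i}\frac{\rho(\zeta+g)}{\rho(\zeta)}\in[0,1].$$

This is the largest relative decrease in the noise density that one sampled copy of loss $i$ can cause. Below, sums and cardinalities over multisets count multiplicity.

**Lemma 3.2 (Noise estimates).**

*(a) For every $i$, $\mathbb E(\omega_i(\xi)-16\kappa)_+\le16\kappa\,2^{-L}$.*

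*(b) Let $T$ be a finite multiset of indices and $Y_T:=\sum_{z\in T}Z_z/p_z$. There is a function $\overline\rho\ge0$ with $\int\overline\rho\le e^{\kappa|T|}$ such that $\rho(\zeta)\le\overline\rho(\zeta+g)$ for all $\zeta$ and all $g\in Y_T$.*

*Proof.* Let $\rho_0$ be the density of $s(U_2+\dots+U_L)$.

For (a), fix $t\in[\kappa,1]$ and let $I:=\{u:u+(t/\lambda_i)Z_i\subseteq Z\}$. Lemma 3.1(c) gives $\mathbb P(U_j\notin I)\le t$. Put

$$\theta(\zeta):=\mathbb P(U_1\in I\mid\xi=\zeta)=\frac1{\rho(\zeta)\operatorname{vol}(Z)}\int_I\rho_0(\zeta-su)\,du.$$

For $g'\in(t/\lambda_i)Z_i$ we have $I+g'\subseteq Z$, and therefore

$$\rho(\zeta+sg')\ge\frac1{\operatorname{vol}(Z)}\int_{I+g'}\rho_0(\zeta+sg'-su)\,du=\theta(\zeta)\rho(\zeta).$$

Every $g\in Z_i/p_i$ equals $(\kappa/t)sg'$ for such a $g'$. Log-concavity then gives $\rho(\zeta+g)\ge\theta(\zeta)^{\kappa/t}\rho(\zeta)$. Hence $\omega_i(\zeta)\le\kappa/t$ whenever $\theta(\zeta)\ge1/2$.

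Let $M$ count the indices $j$ with $U_j\notin I$. By exchangeability, $\mathbb E[M\mid\xi]=L(1-\theta(\xi))$. Markov's inequality and conditional Jensen yield

$$\mathbb P(\theta(\xi)<1/2)\le t^{L/2}\,\mathbb E\,t^{-M}\le t^{L/2}2^L.$$

Thus $\mathbb P(\omega_i(\xi)>\kappa v)\le(4/v)^{L/2}$ for $1\le v\le1/\kappa$. For larger $v$ the probability is zero. Integrating over $v\ge16$ bounds the expectation in (a) by $16\kappa2^{-L}/(L/2-1)$, and $L\ge4$.

For (b), take $\overline\rho:=(\mathbf 1_{sZ+Y_T}*\rho_0)/\operatorname{vol}(sZ)$. The pointwise bound holds because $\rho=(\mathbf 1_{sZ}*\rho_0)/\operatorname{vol}(sZ)$. By Lemma 3.1(b),

$$\int\overline\rho=\frac{\operatorname{vol}(sZ+Y_T)}{\operatorname{vol}(sZ)}\le\exp\Big(\sum_{z\in T}\frac{\lambda_z}{sp_z}\Big)=e^{\kappa|T|}.\qquad\square$$

### 3.2 Uniform control of leverage

In this subsection and the next, the $f_i$ are smooth and $\Omega$ is a fixed smooth, strongly convex function. For a finite multiset $S$ of indices, put

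$$G_S:=\Omega+\sum_{z\in S}\frac{f_z}{p_z},\qquad x_S:=\arg\min_x\{G_S(x)-\langle\xi,x\rangle\}.$$

The map $\nabla G_S$ is a diffeomorphism of $\mathbb R^r$, and $\nabla G_S(x_S)=\xi$. For fixed $S$, the point $x_S$ therefore has density

$$q_S(x)=\rho(\nabla G_S(x))\det\nabla^2G_S(x). \tag{3.4}$$

Define the *leverage* of $z\in S$ at $x$ by

$$\ell_z^S(x):=p_z^{-1}\operatorname{tr}\big[(\nabla^2G_S(x))^{-1}\nabla^2f_z(x)\big]\ge0.$$

Write $\ell_z:=\ell_z^S(x_S)$ and $\ell(T):=\sum_{z\in T}\ell_z$. We have no bound on the hidden Hessians. Nevertheless, the noise makes the total leverage of any fixed subset small.

**Lemma 3.3 (Leverage of a fixed subset).** *For fixed multisets $T\subseteq S$, we have $\mathbb E_\xi\,2^{\ell(T)}\le e^{\kappa|T|}$.*

*Proof.* Let $S+T$ be the multiset obtained by adding a second copy of $T$ to $S$. At any point, put $\Sigma=\nabla^2G_S$ and $\Sigma_T=\sum_{z\in T}\nabla^2f_z/p_z$. The eigenvalues of $\Sigma^{-1/2}\Sigma_T\Sigma^{-1/2}$ lie in $[0,1]$, and $2^u\le1+u$ on this interval. Hence

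$$2^{\operatorname{tr}(\Sigma^{-1}\Sigma_T)}\le\frac{\det(\Sigma+\Sigma_T)}{\det\Sigma}.$$

Also $\nabla G_{S+T}-\nabla G_S\in Y_T$. By (3.4) and Lemma 3.2(b),

$$\mathbb E_\xi2^{\ell(T)}\le\int\rho(\nabla G_S)\det\nabla^2G_{S+T}\,dx\le\int\overline\rho(\nabla G_{S+T})\det\nabla^2G_{S+T}\,dx=\int\overline\rho\le e^{\kappa|T|}.\qquad\square$$

We need this estimate for subsets determined by a direction that is chosen after $x_S$. The following majorizing-measure bound allows that at the cost of one logarithm.

**Lemma 3.4 (Multiscale measures).** *Let $\|\cdot\|\le N$ be a seminorm, with closed balls $\mathcal B(h,t)$. Suppose $\mu\{\|y\|\le3R/7\}\ge1/2$ for some $R>0$. There are probability measures $\pi_1,\pi_2,\dots$ such that every $h$ with $N(h)\le1$ satisfies*

$$\sum_{j\ge1}2^{-j}\log\frac1{\pi_j(\mathcal B(h,2^{-j}))}\le6R+16.$$

*Proof.* Let $\mu_j$ be the law of $y/(R2^j)$ for $y\sim\mu$. Start a Markov chain at $y_0=0$, and draw $y_j$ from $\mu_j$ conditioned on $\mathcal B(y_{j-1},3\cdot2^{-j})$. Let $\pi_j$ be the law of $y_j$.

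Fix $h$, put $D:=\mathcal B(0,R)$, and define for all integers $j$

$$\Lambda_j:=-\log\mu(R2^jh+D),\qquad\Lambda_j':=-\log\mu(R2^jh+5D).$$

Then $0\le\Lambda'_j\le\Lambda_j$. If $y_{j-1}\in\mathcal B(h,2^{1-j})$, which is true for $j=1$, then

$$\mathcal B(h,2^{-j})\subseteq\mathcal B(y_{j-1},3\cdot2^{-j})\subseteq\mathcal B(h,5\cdot2^{-j}).$$

In that case $y_j\in\mathcal B(h,2^{-j})$ with conditional probability at least $e^{\Lambda_j'-\Lambda_j}$. Consequently,

$$-\log\pi_j(\mathcal B(h,2^{-j}))\le\sum_{k=1}^j(\Lambda_k-\Lambda_k'). \tag{3.5}$$

The triangle inequality for $N$ gives $\mu(v+D)\ge e^{-N(v)}\mu(D)$. Thus $2^{-k}\Lambda_k\le R+1$ for $k\ge1$. Moreover,

$$R2^{k-3}h+D=\tfrac18(R2^kh+5D)+\tfrac78\big(\tfrac37D\big).$$

Log-concavity of $\mu$ now gives $\Lambda_{k-3}\le\frac18\Lambda_k'+\frac78\log2$, so $\Lambda_k'\ge8\Lambda_{k-3}-5$. By (3.5), for $J\ge3$ the first $J$ terms of the required series sum to at most

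$$2\sum_{k=1}^J2^{-k}(\Lambda_k-\Lambda_k')\le10+2\sum_{k=1}^J\big(2^{-k}\Lambda_k-2^{-(k-3)}\Lambda_{k-3}\big).$$

The last sum telescopes and is at most $3(R+1)$. □

Put $\nu_i:=N_i/\lambda_i$. By Lemma 3.1(d), $\nu_i\le N$.

**Lemma 3.5 (Leverage in every direction).** *For each fixed $S$ there is a nonnegative random variable $W=W(S,\xi)$ with $\mathbb E_\xi W\le1$ such that, simultaneously for all $h$ with $N(h)\le1$,*

$$\sum_{z\in S}\ell_z\nu_z(h)\le9\kappa\sum_{z\in S}\nu_z(h)+C\log(2+|S|+W).$$

*Proof.* We may assume that $S$ is nonempty. Set $\|y\|:=\max_{z\in S}\nu_z(y)$. By Lemma 3.1(e) and a union bound, Lemma 3.4 applies with $R=C\log(2+|S|)$. Define

$$T_j(y):=\{z\in S:\nu_z(y)>2^{1-j}\},\qquad W:=\sum_{j\ge1}2^{-j}\int2^{\ell(T_j(y))}e^{-\kappa|T_j(y)|}\,d\pi_j(y).$$

Neither $T_j$ nor $\pi_j$ depends on $\xi$, so Lemma 3.3 gives $\mathbb E_\xi W\le1$.

For $y\in\mathcal B(h,2^{-j})$,

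$$\{z:\nu_z(h)>3\cdot2^{-j}\}\subseteq T_j(y)\subseteq\{z:\nu_z(h)>2^{-j}\}.$$

Keep only the $j$th term of $W$, restrict its integral to this ball, and take logarithms. We obtain

$$(\log2)\,\ell\{z:\nu_z(h)>3\cdot2^{-j}\}\le\kappa\,|\{z:\nu_z(h)>2^{-j}\}|+\log\frac{2^jW}{\pi_j(\mathcal B(h,2^{-j}))}.$$

For $v\in[0,1]$,

$$\sum_{j\ge1}2^{-j}\mathbf 1\{v>3\cdot2^{-j}\}\ge\frac v3,\qquad\sum_{j\ge1}2^{-j}\mathbf 1\{v>2^{-j}\}\le2v.$$

Multiplying the previous inequality by $2^{-j}$ and summing gives

$$\frac{\log2}3\sum_z\ell_z\nu_z(h)\le2\kappa\sum_z\nu_z(h)+\log W+2\log2+6R+16.$$

The claim follows because $6/\log2<9$. □

### 3.3 Transfer from the sample to the full pool

Now let $S$ contain an independent $\operatorname{Poisson}(p_i)$ number of copies of each $i$, independently of $\xi$. Then $\mathbb E|S|=2rK$. We use the elementary Poisson identity

$$\mathbb E\sum_{z\in S}\frac{\Psi(z,S)}{p_z}=\sum_{i=1}^n\mathbb E\,\Psi(i,S+i), \tag{3.6}$$

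which holds when $\Psi$ is nonnegative or bounded.

**Lemma 3.6 (Stability transfer).** *Let $G:=\Omega+F$. If $C_0$ is sufficiently large, then $\mathbb P\big(\nabla G(x_S)\notin\frac\varepsilon4Z\big)\le\delta/2$.*

*Proof.* Let $E:=\{x:\nabla G(x)\notin\frac\varepsilon4Z\}$ and $\beta:=\mathbb P(x_S\in E)$. Suppose that $\beta>\delta/2$. In particular, $2r2^{-L}\le\beta$.

For $x\in E$, choose $h(x)$ with $N(h(x))=1$ and $\langle\nabla G(x),h(x)\rangle>\varepsilon/4$. Taking the first such vector in a countable dense subset of the $N$-unit sphere makes the choice measurable. Put $h=0$ outside $E$. The map $h$ depends on the full input, but not on $S$ or $\xi$. The weights $w_i(x):=N_i(h(x))$ satisfy

$$\sum_iw_i=\mathbf 1_E,\qquad w_i\le\lambda_i,\qquad|\langle\nabla f_i,h\rangle|\le w_i.$$

Define the finite quantities

$$\Delta_+:=\sum_i\mathbb E_S\int w_i\,(q_S-q_{S+i})_+\,dx,\qquad\Delta_-:=\sum_i\mathbb E_S\int w_i\,(q_{S+i}-q_S)_+\,dx.$$

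Optimality of $x_S$ gives

$$\nabla G(x_S)=\xi+\sum_i\nabla f_i(x_S)-\sum_{z\in S}\frac{\nabla f_z(x_S)}{p_z}.$$

Pair this identity with $h(x_S)$ and take expectations. By (3.3) and (3.6),

$$\frac\varepsilon4\beta\le\frac\varepsilon8\beta+\sum_i\mathbb E_S\int\langle\nabla f_i,h\rangle(q_S-q_{S+i})\,dx\le\frac\varepsilon8\beta+\Delta_++\Delta_-. \tag{3.7}$$

*Adding a loss.* Adding a convex function cannot decrease the determinant in (3.4). Hence $q_{S+i}\ge(1-\omega_i(\nabla G_S))q_S$ wherever $q_S>0$. Lemma 3.2(a) gives

$$\Delta_+\le\mathbb E\sum_iw_i(x_S)\omega_i(\xi)\le16\kappa\beta+16\kappa2^{-L}\sum_i\lambda_i\le32\kappa\beta. \tag{3.8}$$

*Removing a loss.* For $0\preceq X\preceq I$ we have $\det(I-X)\ge1-\operatorname{tr}X$. Since $Z_i$ is symmetric, it follows that wherever $q_{S+i}>0$,

$$q_S\ge\big(1-\omega_i(\nabla G_{S+i})-\ell_i^{S+i}\big)\,q_{S+i}.$$

By (3.6),

$$\Delta_-\le\mathbb E\sum_{z\in S}\frac{w_z(x_S)}{p_z}\big(\omega_z(\xi)+\ell_z\big). \tag{3.9}$$

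The same identity gives

$$\widehat\beta:=\mathbb E\sum_{z\in S}\frac{w_z(x_S)}{p_z}=\sum_i\mathbb E_S\int w_i\,q_{S+i}\,dx\le\beta+\Delta_-. \tag{3.10}$$

We have $w_z/p_z\le1/K$, and $S$ is independent of $\xi$. By Lemma 3.2(a), the terms of (3.9) containing $\omega_z$ contribute at most

$$16\kappa\widehat\beta+\frac{\mathbb E|S|}K\,16\kappa2^{-L}\le16\kappa(\widehat\beta+\beta).$$

Next, $w_z(x_S)/p_z=\nu_z(h(x_S))/K$, and Lemma 3.5 holds for all directions at once. The terms containing $\ell_z$ therefore contribute at most

$$9\kappa\widehat\beta+\frac CK\,\mathbb E\big[\mathbf 1_E(x_S)\log(2+|S|+W)\big]\le9\kappa\widehat\beta+\frac{C\beta}K\log\frac{3+2rK}\beta.$$

The last step is Jensen's inequality conditional on $x_S\in E$. Take $C_0$ large enough that $25\kappa\le1/2$. Substituting (3.10) and rearranging yields

$$\Delta_-\le82\kappa\beta+\frac{2C\beta}K\log\frac{10rK}\delta. \tag{3.11}$$

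Combine (3.7), (3.8), and (3.11), and divide by $\beta$. Since $\log(10r/\delta)\le2L$ and $\log K\le\sqrt K$, we get

$$\frac\varepsilon8\le114\kappa+\frac{2C}K\log\frac{10rK}\delta\le\varepsilon\Big(\frac{912+4C}{C_0}+\frac{2C}{\sqrt{C_0}}\Big).$$

Here $C$ does not depend on $C_0$, so this is a contradiction for large $C_0$. □

### 3.4 Algorithm and removal of smoothness

We return to arbitrary losses satisfying (2.1), and set $\Omega(x):=\frac\varepsilon2N(x-x_0)$.

**One-batch nonadaptive algorithm.**

1. If $4rK\ge n$, query every index and return a minimizer of $F+\Omega$.
2. Otherwise, draw the Poisson multiset $S$ and the noise $\xi$. If $|S|>4rK$, return $x_0$ without making a query.
3. Query the indices in $S$. Return the minimizer of
$$\sum_{z\in S}\frac{f_z(x)}{p_z}+\Omega(x)-\langle\xi,x\rangle \tag{3.12}$$
if it exists and is unique. Otherwise return $x_0$.

*Proof of Theorem 2.2.* The algorithm makes at most $\min\{n,4rK\}$ queries, and they depend on neither the losses nor $x_0$.

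In step 1, $F+\Omega$ is coercive because $F$ is bounded below. Its minimizers satisfy (2.2) by the triangle inequality, and their loss is at most $F(x_0)$. In step 2, the Poisson tail bound gives $\mathbb P(|S|>4rK)\le(e/4)^{2rK}\le\delta/2$. It remains to analyze (3.12), which we do without conditioning on $|S|$.

Let $\chi_k$ be a smooth probability density supported in $\{N\le1/k\}$. Put

$$f_i^k:=f_i*\chi_k,\qquad\Omega^k:=\Omega*\chi_k+\frac1k\|\cdot-x_0\|_2^2,\qquad G^k:=\Omega^k+\sum_if_i^k.$$

The $f_i^k$ are smooth and convex and satisfy (2.1). The function $\Omega^k$ is smooth and strongly convex. They converge locally uniformly to $f_i$ and $\Omega$. Let $x^k$ minimize the smoothed version of (3.12), using the same $S$ and $\xi$ for all $k$.

By Lemma 3.6, for each $k$ the following holds with probability at least $1-\delta/2$:

$$G^k(x^k)\le G^k(y)+\tfrac\varepsilon4N(x^k-y)\qquad\text{for all }y. \tag{3.13}$$

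By the reverse Fatou lemma, with probability at least $1-\delta/2$ it holds for infinitely many $k$. For these $k$, taking $y=x_0$ gives

$$\tfrac\varepsilon4N(x^k-x_0)\le F(x_0)-\inf F+4/k.$$

A subsequence of them therefore converges to some $\overline x$. By locally uniform convergence, $\overline x$ minimizes (3.12) and satisfies

$$F(\overline x)+\Omega(\overline x)\le F(y)+\Omega(y)+\tfrac\varepsilon4N(\overline x-y)\qquad\text{for all }y.$$

Since $\Omega(y)-\Omega(\overline x)\le\frac\varepsilon2N(\overline x-y)$, the point $\overline x$ is $\varepsilon$-stable. Taking $y=x_0$ gives $F(\overline x)\le F(x_0)$.

Finally, for fixed $S$, the minimizers of (3.12) form the subdifferential at $\xi$ of the convex conjugate of $\Omega+\sum_{z\in S}f_z/p_z$. A proper convex function is differentiable almost everywhere in the interior of its domain [20, Theorem 25.5]. The boundary of the domain has measure zero, and there are no subgradients outside the domain. Because $\xi$ has a density, (3.12) almost surely has at most one minimizer. Thus, outside events of total probability at most $\delta$, the algorithm returns $\overline x$. □

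## 4 Matching lower bound against adaptive queries

The hard design consists of $r$ independent location problems. Stability requires the estimating equation to be nearly satisfied in all of them, and this forces the factor $\log(2r/\delta)$.

### 4.1 One partly read block

Fix $0<\varepsilon\le1/10$ and put $m_0:=\lfloor1/(100\varepsilon^2)\rfloor\ge1$.

**Lemma 4.1 (Unread labels unbalance a block).** *Let $k\ge1$ and $1\le B\le km_0$ be integers. Suppose that $M\ge B/2$ of the labels $b_1,\dots,b_B\in\{-1,1\}$ are independent and uniform, and that the others are fixed. For every fixed $t\in\mathbb R$,*

$$\mathbb P\Big(\Big|\sum_{l=1}^BH'(t-b_l)\Big|>\varepsilon B\Big)\ge11^{-k}.$$

*Proof.* Let $X$ be minus the sum of the random labels. Split these labels into at most $k$ nonempty groups, each of size at most $m_0$. A sum of $m$ independent signs has fourth moment at most $3m^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt m/2$ with probability at least $3/32>1/11$. For $m\le m_0$ we have $\sqrt m/2\ge5\varepsilon m$. Independence of the groups gives

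$$\mathbb P(X>2\varepsilon B)=\mathbb P(X<-2\varepsilon B)\ge11^{-k}. \tag{4.1}$$

If $|t|\le1$, the sum in the statement equals $u+(1-|t|/2)X$ for a fixed number $u$. Its absolute value exceeds $\varepsilon B$ on at least one of the two events in (4.1).

If $t>1$, every summand is nonnegative and each label equal to $-1$ contributes one. The sum is then at least $X$, and (4.1) applies again. The case $t<-1$ is symmetric. □

### 4.2 Proof of the lower bound

*Proof of Theorem 2.3.* Set

$$k:=\Big\lfloor\log_{11}\frac r{9\delta}\Big\rfloor\ge1,\qquad B:=\min\{\lfloor n/r\rfloor,\ km_0\}.$$

Let $A$ contain $B$ copies of each of the first $r$ standard basis rows, followed by zero rows. Give the nonzero rows independent uniform labels in $\{-1,1\}$, and give the other rows label zero. A point is $\varepsilon$-stable exactly when its first $r$ partial derivatives all have absolute value at most $\varepsilon B$.

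Suppose that $\mathbb EQ\le rB/8$ for every $b$. With probability at least $1/2$, the algorithm then halts after at most $rB/4$ queries. Condition on its random seed and on any such transcript. The output is now fixed, and the unread labels in the blocks remain independent and uniform.

At least $r/2$ blocks have at least half of their labels unread. By Lemma 4.1, each of them violates stability with probability at least $11^{-k}\ge9\delta/r$, independently of the others. The overall failure probability is therefore at least

$$\tfrac12\big(1-e^{-9\delta/2}\big)\ge\tfrac98\delta>\delta.$$

This contradicts the guarantee for some fixed $b$. Hence $\sup_b\mathbb EQ>rB/8$, and the choice of $B$ gives the stated bound. □

## 5 Related work and limitations

**Active regression and sparsification.** The guarantees in [6, 7, 16, 17, 18] concern objective values. The analyses in [6, 16] preserve increments around one reference point that is independent of the sample used to estimate them. Inequality (2.2) instead concerns arbitrarily small increments around the output itself. The sparsifiers in [14, 15] also preserve values. Reis and Rothvoss [19] obtain $\ell_1$ sparsifiers of size linear in the rank, whereas Theorem 2.3 shows that the factor $\log r$ cannot be removed for stability. Asking a sparsifier to preserve derivatives has a quadratic cost.

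**Proposition 5.1 (Uniform preservation needs quadratically many rows).** *For every $k\ge2$ there is a Huber instance of rank $2k-1$ with the following property. If weights $w$ satisfy $\sum_iw_i\nabla f_i(x)-\nabla F(x)\in\frac12Z$ for all $x$, then at least $k^2/2$ of them are nonzero.*

The proof is in Appendix B.

**Stationarity and coverage.** Inequality (2.2) is the conclusion of Ekeland's variational principle [9] for the seminorm $N$. Areces, Duchi, and Sommers [1] studied small subgradients as a goal in nonsmooth stochastic convex optimization. Their subsequent work [2], which uses smoothing and a Laplace-type random tilt, is the closest precursor of our algorithm.

Their residuals are measured in the Euclidean norm. On the design of Section 4, the sampled gradients have norm up to one, while stability requires the average gradient to lie in a cube of half-width $\varepsilon/r$. Even a Euclidean bound of order $m^{-1/2}$ from $m$ samples would certify this only for $m\gtrsim r^2/\varepsilon^2$. A bound of order $\sqrt{r/m}$ would require $m\gtrsim r^3/\varepsilon^2$.

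The connection between quantile estimating equations and group coverage is known; see [10]. Duchi [8] bounds the coverage error on a group of sampling probability $p$ by $O(\sqrt{r\log m/(mp)})$. Among $r$ disjoint groups, some group has $p\le1/r$, so that bound also requires quadratic rank dependence. Theorem 2.2 and Corollary 2.5 give $r\log r$ for every design in the active model.

**Sources of the technique.** The density formula (3.4) underlies objective perturbation [5]. Noise shaped by a convex body appears in Hardt and Talwar [11]. Testing a stable algorithm with a query chosen from its own output is an idea from adaptive data analysis [3]. The measure $\mu$ and its use for covering estimates come from [14], and the telescoping in Lemma 3.4 is a form of Talagrand's growth-functional method [22]. The steps specific to this paper are the pairing of mixed-volume scores with the noise (3.3), the leverage bounds in Lemmas 3.3 and 3.5, and their use in Lemma 3.6.

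**Limitations.** We count queries and make no claim about running time; the scores and the noise are computed exactly. The hidden losses must be fixed before the sample is drawn. Condition (2.1) excludes least squares, and convexity excludes redescending losses. When the residuals are far below the Huber width, stability alone does not imply relative error, which is why Corollary 2.4(b) uses [16]. We do not know whether the random linear term can be omitted for scalar losses.

## References

[1] F. Areces, J. Duchi, and M. Sommers. Finding a stationary point of a stochastic convex problem. arXiv:2607.06883, 2026.

[2] F. Areces, J. C. Duchi, and M. Sommers. Random tilts to find stationary points in stochastic convex optimization. arXiv:2609.17798, 2026.

[3] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. In *STOC*, 2016.

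[4] C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik*, 12:239–252, 1974.

[5] K. Chaudhuri, C. Monteleoni, and A. D. Sarwate. Differentially private empirical risk minimization. *Journal of Machine Learning Research*, 12:1069–1109, 2011.

[6] X. Chen and M. Dereziński. Query complexity of least absolute deviation regression via robust uniform convergence. In *COLT*, 2021. arXiv:2102.02322.

[7] X. Chen and E. Price. Active regression via linear-sample sparsification. In *COLT*, 2019. arXiv:1711.10051.

[8] J. Duchi. A few observations on sample-conditional coverage in conformal prediction. arXiv:2503.00220, 2025.

[9] I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications*, 47:324–353, 1974.

[10] I. Gibbs, J. J. Cherian, and E. J. Candès. Conformal prediction with conditional guarantees. *Journal of the Royal Statistical Society, Series B*, 2025.

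[11] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[12] X. He, J. Jurečková, R. Koenker, and S. Portnoy. Tail behavior of regression estimators and their breakdown points. *Econometrica*, 58:1195–1214, 1990.

[13] P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35:73–101, 1964.

[14] A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford. Sparsifying sums of norms. In *FOCS*, 2023.

[15] A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford. Sparsifying generalized linear models. In *STOC*, 2024. arXiv:2311.18145.

[16] *Near-Optimal Label Complexity for Active Huber Regression.* AI-generated manuscript, produced with the research pipeline of C. Liu and H. Li.

[17] C. Musco, C. Musco, D. P. Woodruff, and T. Yasuda. Active linear regression for $\ell_p$ norms and beyond. In *FOCS*, 2022. arXiv:2111.04888.

[18] A. Parulekar, A. Parulekar, and E. Price. $\ell_1$ regression with Lewis weights subsampling. In *APPROX/RANDOM*, 2021. arXiv:2105.09433.

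[19] V. Reis and T. Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.

[20] R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.

[21] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory.* Cambridge University Press, second edition, 2014.

[22] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes.* Springer, 2014.

[23] L. Tian and J. O. Royset. Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568, 2025.

## A The inner-volume estimate

*Proof of Lemma 3.1(c).* Let $Z'\subseteq Z$ be a full-dimensional polytope with facets $\Phi_k$ and outer unit normals $v_k$. Choose $g_k\in Z_i$ with $\langle g_k,v_k\rangle=N_i(v_k)$.

Suppose that $u\in Z'$ but $u+tZ_i\not\subseteq Z'$. Let $t'\in[0,t)$ be the largest number with $u+t'Z_i\subseteq Z'$. Some facet inequality is then tight, so $u+t'g_k\in\Phi_k$ for some $k$. Thus $u$ lies in one of the prisms $\Phi_k-[0,t]g_k$. The sum of their volumes is

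$$t\sum_k\operatorname{vol}_{r-1}(\Phi_k)\,N_i(v_k)=t\,r\,V(Z_i,Z',\dots,Z'),$$

by the facet formula for the mixed volume $V$ [21, Section 5.1]. Hence

$$\operatorname{vol}\{u:u+tZ_i\subseteq Z\}\ge\operatorname{vol}(Z')-t\,r\,V(Z_i,Z',\dots,Z').$$

Let $Z'\to Z$ in Hausdorff distance. Mixed volumes are continuous, and

$$r\,V(Z_i,Z,\dots,Z)=\partial_iP(\mathbf 1)=\alpha_i\operatorname{vol}(Z)\le\lambda_i\operatorname{vol}(Z).$$

This proves the claim. □

## B The quadratic obstruction

*Proof of Proposition 5.1.* Use the $k^2$ rows $e_j+e_{k+l}\in\mathbb R^{2k}$, for $j,l\in[k]$, with all labels zero. This is the additive model for a two-way table, and it has rank $2k-1$.

Fix $j$ and let $J:=\{l:w_{jl}=0\}$. Define $x$ by $x_{k+l}=1$ for $l\in J$, with all other coordinates zero. At $x$, the $j$th partial derivative of the weighted objective is zero, while that of $F$ is $|J|$. Since $N(e_j)=k$, the hypothesis forces $|J|\le k/2$. Summing over $j$ shows that at least $k^2/2$ weights are nonzero. □
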